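\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{a4wide}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}

\title{Almost all proper propositional logic programs are prime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper studies how many building blocks are needed to assemble all propositional Horn programs by sequential composition. We show that almost all proper (that is, fact-free) programs over $n$ atoms are prime, and we deduce that a smallest generating set has $(1+o(1))\,2^{n(2^n-1)}/n!^2$ members. We then show that auxiliary atoms give rise to a sharp threshold. With $n-1$ of them, $2^{2^{n-o(n)}}$ generators are still needed, however the products are bracketed, whereas with $n$ of them $n+4$ generators suffice. Modulo subsumption equivalence, doubly exponentially many generators are needed if there are at most $\gamma n$ auxiliary atoms, for any fixed $\gamma<1$.
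\end{abstract}
\maketitle

\section{Introduction}

A long-standing aim of modular logic programming is an algebra in which large programs are put together from small ones \citep{OKeefe85,Bugliesi94}. \citet{Antic24} proposed the sequential composition of propositional Horn programs as a basis for such an algebra. He proved that an acyclic program is a product of single-rule programs, and that an arbitrary union of programs can be expressed by composition and closures once a disjoint copy of the whole alphabet is available. He left open whether arbitrary programs admit a comparable decomposition without auxiliary atoms, and he asked for a notion of prime program on which such a result could rest \citep[\S5.4 and \S8]{Antic24}.

The \textbf{purpose of this paper} is to answer both questions for large alphabets. We call a program other than a permutation \emph{prime} if each of its factorizations into two programs has a permutation as a factor. To ask whether there is a decomposition theorem without fixing in advance what its factors look like, we count them. Let $\rho(n,k)$ be the least number of programs over $n+k$ atoms from which every program over $n$ given atoms can be obtained by composition. The factors are arbitrary, they may be repeated any number of times, and every bracketing is allowed. The last point matters because composition is not associative.

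Our \textbf{main results} are the following:
\begin{enumerate}
\item Among the programs over $n$ atoms without facts, the proportion of those which are not prime is $(1+o(1))(n+1)2^{-n}$. Apart from a proportion $2^{-\Omega(n^2)}$ of exceptions, such a program is prime iff no body with at least $n-1$ atoms occurs with every head (Theorem \ref{thm:primes}). Consequently (Theorem \ref{thm:rank}),
\[
\rho(n,0)=(1+o(1))\,\frac{2^{n(2^n-1)}}{n!^2}.
\]
Thus splitting off the facts and permuting heads and body atoms is, asymptotically, all that decomposition within the given alphabet can achieve.

\item The obstruction persists until the alphabet has doubled, and then it disappears at once. For all large $n$ we have (Theorem \ref{thm:threshold})
\[
\rho(n,k)\geq 2^{2^{n-5n^{7/8}}}\quad\text{if }k<n,\qquad\qquad \rho(n,k)\leq n+4\quad\text{if }k\geq n.
\]
There are only $2^{n2^n}$ programs over $n$ atoms, so the top exponent in the lower bound is asymptotically optimal.

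\item The need for doubly exponentially many generators is not caused by the syntax. If products only have to be subsumption equivalent to the given program, and $k\leq\gamma n$ for a fixed $\gamma<1$, then $2^{2^{n-k-o(n)}}$ generators are still needed. In particular, the monoid of all monotone self-maps of $\{0,1\}^n$ needs $2^{\Omega(2^n/\sqrt n)}$ generators (Corollary \ref{cor:ss}).
\end{enumerate}

These results rule out, with fewer than $n$ auxiliary atoms, an exact decomposition theorem into single-rule, Krom, binary, minimalist, or polynomial-size programs, or into any mixture of these. Earlier work is discussed in \S\ref{sec:RW}.

\section{Preliminaries}

This section fixes our notation for programs, following \citet{Antic24}, and lists the estimates that we use.

\subsection{Programs and Composition}

Throughout, $A$ is an alphabet of $n$ atoms. A \emph{rule} $a\leftarrow C$ over $A$ has a \emph{head} $a\in A$ and a \emph{body} $C\subseteq A$, and it is a \emph{fact}, written $a$, if $C=\emptyset$. A \emph{program} is a set of rules. It is \emph{proper} if it has no facts, \emph{Krom} if its bodies have at most one atom, and \emph{minimalist} if no two of its rules have the same head. We write
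\[
P_a:=\{C\mid a\leftarrow C\in P\}\quad\text{and}\quad 1_S:=\{a\leftarrow a\mid a\in S\}.
\]

For families of sets, let $\cE\sqcup\cD:=\{E\cup D\mid E\in\cE,\ D\in\cD\}$. For a program $R$ and a set of atoms $S$, let
\[
R[S]:=\Big\{\bigcup_{b\in S}D_b\;\Big|\; D_b\in R_b\text{ for each }b\in S\Big\},
\]
so that $R[\emptyset]=\{\emptyset\}$. The \emph{(sequential) composition} $QR$ is given by
\begin{equation}\label{equ:QR}
(QR)_a=\bigcup_{S\in Q_a}R[S].
\end{equation}
It is monotone in both arguments with respect to inclusion. A permutation $\pi$ of the alphabet is identified with the program $\{\pi(a)\leftarrow a\mid a\in A\}$. Composing with a permutation on the left renames the heads, and composing on the right renames the body atoms. In particular,
\begin{equation}\label{equ:pi}
\pi(QR)=(\pi Q)R\quad\text{and}\quad (QR)\pi=Q(R\pi).
\end{equation}

The \emph{immediate consequence operator} of $P$ maps a set of atoms $I$ to
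\[
T_P(I):=\{a\mid C\subseteq I\text{ for some }C\in P_a\}.
\]
These operators are precisely the monotone maps $2^A\to 2^A$, and \eqref{equ:QR} gives $T_{QR}=T_Q\circ T_R$. Programs with the same operator are \emph{subsumption equivalent}.

\subsection{Estimates}

Logarithms are binary. In \S\ref{sec:Primes} and \S\ref{sec:Aux} we assume that $n$ is sufficiently large. The \emph{distance} of two sets is the size of their symmetric difference, and at most $(n+1)^d$ subsets of $A$ lie within distance $d$ of a given one. We use Hoeffding's inequality in the following form: a sum of $r$ independent variables with values in $[0,1]$ deviates from its mean by at least $\lambda r$ in a given direction with probability at most $e^{-2\lambda^2r}$ \citep{Hoeffding63}.

\section{Prime Programs}\label{sec:Primes}

In this section we define primes, count them, and deduce the asymptotic size of a smallest generating set.

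\begin{definition}
A program $P$ over $A$ is \emph{prime} if it is not a permutation and, for all programs $Q,R$ over $A$, the equation $P=QR$ implies that $Q$ or $R$ is a permutation.
\end{definition}

\begin{example}\label{exa:composite}
Facts can be added by composition, since $(1_A\cup\{a\})P=P\cup\{a\}$. This is why we look for primes among the proper programs.

A proper program may fail to be prime for the following reason. Suppose that a set $W$ with at least $n-1$ atoms belongs to $P_a$ for every $a\in A$, and choose $b$ with $A-\{b\}\subseteq W$. Replacing $b$ by $W$ in any body yields $W$, so that
\[
P=P\,(1_A\cup\{b\leftarrow W\}).
\]
Neither factor is a permutation.
\end{example}

We will see that there is essentially no other reason.

\begin{notation}
In this section, $N:=2^n$ and $L:=2^{n^{2/3}}$.
\end{notation}

\subsection{Two Lemmas on Families of Sets}

A family \emph{contains a grid} if there are sets $E_1,\ldots,E_{3n}$ and $D_1,\ldots,D_{3n}$ such that the $9n^2$ unions $E_i\cup D_j$ are distinct members of the family. A grid has a short description, so a random family is unlikely to contain one. The first lemma shows that a large product of two large families always does.

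\begin{lemma}\label{lem:grid}
If $\cE,\cD\subseteq 2^A$ satisfy $|\cE|,|\cD|\geq L$ and $|\cE\sqcup\cD|\geq N/n^3$, then $\cE\sqcup\cD$ contains a grid.
\end{lemma}
\begin{proof}
Put $\delta:=2^{-n^{1/3}}$. We have to avoid $O(n^4)$ collisions $E_i\cup D_j=E_{i'}\cup D_{j'}$. Such a collision implies $E_i\mathbin{\triangle}E_{i'}\subseteq D_j\cup D_{j'}$.

Suppose first that one of the families, say $\cD$, has at least $\delta N$ members. As $3n(n+1)^{\sqrt n}<L$, we can greedily choose $E_1,\ldots,E_{3n}\in\cE$ at distance more than $\sqrt n$ from each other and from $A$. Draw the $D_j$ independently and uniformly from $\cD$. An event concerning at most two of them is at most $\delta^{-2}$ times as likely as it would be for uniform subsets of $A$. Hence a collision with $i\neq i'$ has probability at most $\delta^{-2}(3/4)^{\sqrt n}$. A collision with $i=i'$ and $j\neq j'$ forces $D_j$ and $D_{j'}$ to agree outside $E_i$, which has probability at most $\delta^{-2}2^{-\sqrt n}$. The sum of all these probabilities is $o(1)$.

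Now suppose that both families have fewer than $\delta N$ members. Fix a representation $C=E(C)\cup D(C)$ with $E(C)\in\cE$ and $D(C)\in\cD$ for every $C\in\cE\sqcup\cD$. Draw $C_1,\ldots,C_{3n},C'_1,\ldots,C'_{3n}$ independently and uniformly from $\cE\sqcup\cD$, and put $E_i:=E(C_i)$ and $D_j:=D(C'_j)$. Any particular value of $E_i$ has probability at most $|\cD|/|\cE\sqcup\cD|\leq n^3\delta$. So two of the $E_i$ are within distance $n^{1/4}$ with probability at most $9n^5\delta(n+1)^{n^{1/4}}=o(1)$. Condition on values of the $E_i$ for which this does not happen. A collision with $i\neq i'$ implies $E_i\mathbin{\triangle}E_{i'}\subseteq C'_j\cup C'_{j'}$, which has probability at most $n^6(3/4)^{n^{1/4}}$. Thus with probability $1-o(1)$ there is no collision with $i\neq i'$. By symmetry, the same holds for collisions with $j\neq j'$.
\end{proof}

The second lemma says that $N$ subsets of an $N$-element set can have nearly $2^N$ unions only if they are nearly the singletons.

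\begin{lemma}\label{lem:unions}
Let $F_1,\ldots,F_N$ be subsets of an $N$-element set $\Omega$ whose subcollections have at least $2^{N-K}$ distinct unions, where $K\geq 1$. Then there is $Z\subseteq\Omega$ with $|Z|\leq 301K$ such that every $\omega\in\Omega-Z$ satisfies $\omega\in F_i\subseteq Z\cup\{\omega\}$ for some $i$.
\end{lemma}
\begin{proof}
Select a maximal set of indices together with pairwise disjoint two-element sets, one inside each selected $F_i$. Let $r$ be the number of these pairs and $Z_0$ their union.

A union $W$ is determined by the set $\{i\mid F_i\subseteq W\}$. Either $W$ contains at least $r/3$ of the pairs, or this index set contains at most $r/3$ of the selected indices. By Hoeffding's inequality, there are at most $2^Ne^{-r/72}$ sets of the first kind and at most $2^Ne^{-r/18}$ index sets of the second kind. Hence $2^{-K}\leq 2e^{-r/72}$, which gives $r\leq 100K$.

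By maximality, each unselected $F_i$ has at most one element outside $Z_0$. Let $\Omega-Z$ be the set of these elements, so that $Z_0\subseteq Z$ and only the bound on $|Z|$ remains to be shown. A union is determined by the selected sets taking part in it and by the union of the unselected ones, which is a subset of $Z_0\cup(\Omega-Z)$. Therefore $N-K\leq 3r+N-|Z|$.
\end{proof}

\subsection{Counting Primes}

With these lemmas we can prove our first main result.

\begin{theorem}\label{thm:primes}
For all but a proportion $2^{-\Omega(n^2)}$ of the proper programs $P$ over $n$ atoms, $P$ is prime iff no set with at least $n-1$ atoms belongs to every $P_a$. In particular, the proportion of proper programs which are not prime is $(1+o(1))(n+1)2^{-n}$.
\end{theorem}
\begin{proof}
Let $P$ contain each of the $n(N-1)$ rules with non-empty body independently with probability $1/2$. Each of the $n+1$ sets with at least $n-1$ atoms belongs to every $P_a$ with probability $2^{-n}$, independently of the others. So the second assertion follows from the first, one direction of which is Example \ref{exa:composite}.

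Call an event \emph{negligible} if its probability is $2^{-\Omega(n^2)}$, and call a set \emph{short} if it has at most $3n/4$ atoms. Outside a negligible event, the following hold for every $a$:
\begin{enumerate}[label=(\roman*)]
\item $P_a$ contains no grid;
\item $P_a$ does not contain all sets with $n-2$ atoms;
\item every set with at most $n/4+1$ atoms is contained in a short member of $P_a$.
\end{enumerate}
Indeed, for a given $a$, (i) fails with probability at most $2^{6n^2-9n^2}$ and (ii) with probability $2^{-\binom n2}$, and each set in (iii) has at least $2^{n/3}$ non-empty short supersets. We assume (i)--(iii) from now on. By (iii), $P$ is not a permutation.

Consider a factorization $P=QR$. Call an atom $b$ \emph{heavy} if $|R_b|\geq L$, and let $h$ be the number of heavy atoms. For $a\in A$ and heavy $b$, put
\[
\cE_{a,b}:=\bigcup\{R[S-\{b\}]\mid b\in S\in Q_a\}.
\]
By \eqref{equ:QR}, $P_a$ is the union of the families $\cE_{a,b}\sqcup R_b$ and of those $R[S]$, $S\in Q_a$, for which $S$ has no heavy atom. By (i) and Lemma \ref{lem:grid}, one of $\cE_{a,b}$ and $\cE_{a,b}\sqcup R_b$ has fewer than $N/n^3$ members. Record this family, and which of the two it is, for each pair $(a,b)$. Record also the set of heavy atoms and the families $R_b$ of all other atoms. There are at most $(en^3)^{N/n^3}$ families with fewer than $N/n^3$ members, so the record takes $o(N)$ bits. The program $P$ is determined by
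\begin{equation}\label{equ:code}
\text{the record,}\quad\text{the $R_b$ with $b$ heavy,}\quad\text{the rules of $Q$ without heavy body atoms.}
\end{equation}
The last two items take $hN$ and $n2^{-h}N$ bits. We distinguish three cases.

\smallskip
\emph{Case $0<h<n$.} By convexity, $h+n2^{-h}\leq n-1/2$. So at most $2^{(n-1/2+o(1))N}$ programs satisfying (i) have such a factorization, which is negligible.

\smallskip
\emph{Case $h=n$.} We show that, outside a negligible event, $Q$ is a permutation. Call $R$ \emph{complete} if $W\in R_b\sqcup R_{b'}$ for all $b\neq b'$ and all sets $W$ with $n-2$ atoms. For a uniformly random $R$, the $N/4$ events ``$D\in R_b$ and $W-D\in R_{b'}$'' with $D\subseteq W$ are independent. So at most $n^4(3/4)^{N/4}2^{nN}$ programs are incomplete. By \eqref{equ:code}, $P$ is determined by $R$ and $o(N)$ further bits, and hence factorizations with incomplete $R$ are negligible.

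If $R$ is complete and $|S|\geq 2$, then $R[S]$ contains every set with $n-2$ atoms. Thus $Q$ is Krom by (ii), and it is proper because $P$ is. For each body $C$, the set $\{a\mid C\in P_a\}$ is then a union of some of the $n$ sets $T_Q(\{b\})$. Unless $Q$ is a permutation, these sets have at most $3N/4$ unions: there are at most $N/2$ if one of the sets is empty or two coincide, and at most $N/2+N/4$ if one of them has two or more atoms. The probability that $P$ has this form for some proper Krom $Q$ other than a permutation is at most $2^{n^2}(3/4)^{N-1}$, which is negligible.

\smallskip
\emph{Case $h=0$.} We show that, outside a negligible event, $R$ is a permutation or all $P_a$ share a set with at least $n-1$ atoms. There are at most $2^{2n^2L}$ choices of $R$. Put $K:=3nL$. If the $N$ families $R[S]$ have fewer than $2^{N-K}$ unions, then there are at most $2^{nN-nK}$ products $QR$. All such $R$ together therefore account for a negligible event.

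For any other $R$, Lemma \ref{lem:unions} gives a family $Z\subseteq 2^A$ with $|Z|=2^{o(n)}$ and, for every $C\notin Z$, a set $S(C)$ with
\[
C\in R[S(C)]\subseteq Z\cup\{C\}.
\]
The map $C\mapsto S(C)$ is injective, so its range misses only $|Z|$ subsets of $A$.

Fix an atom $b$. At least $N/2-|Z|$ sets $C\notin Z$ satisfy $b\in S(C)$. Write each of them as $C=E\cup D$ with $E\in R[S(C)-\{b\}]$ and $D\in R_b$. For every $D'\in R_b$ we have $E\cup D'\in Z\cup\{C\}$. We discard $C$ in two situations.
\begin{itemize}
\item We discard $C$ if $E\cup D'\in Z$ for some short $D'\in R_b$. Since $C$ is determined by $D$, $D'$, $E\cup D'$, and $C\cap D'$, this affects at most $L^2|Z|2^{3n/4}=o(N)$ sets.
\item We discard $C$ if $E=C$. In that case $S(C)-\{b\}$ lies outside the range of $S$, so this affects at most $|Z|$ sets.
\end{itemize}
More than $N/4$ sets $C$ remain, and each of them satisfies $E\neq C=E\cup D'$ for all short $D'\in R_b$. So the short members of $R_b$ are non-empty, and their union has more than $N/4$ supersets. Hence $R_b$ has at most one short member, which is a singleton.

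By (iii), every atom occurs in a short body of $P$ and thus in a short body of $R$. Consequently, every $R_b$ has exactly one short member $\{x_b\}$, and $b\mapsto x_b$ is a bijection. If $R$ is not a permutation, then some $R_b$ has a further member $D$, which is not short. Given $a$, use (iii) to find a short $C\in P_a$ containing $(A-D)\cup\{x_b\}$. This body can only arise from $\{c\mid x_c\in C\}\in Q_a$. Choosing $D$ instead of $\{x_b\}$ shows that
\[
(C-\{x_b\})\cup D=(A-\{x_b\})\cup D
\]
belongs to $P_a$. This set has at least $n-1$ atoms and does not depend on $a$.
\end{proof}

\subsection{Generating Sets}

A set $\cG$ of programs \emph{generates} $P$ if $P$ is a product of one or more members of $\cG$, with repetitions and any bracketing allowed.

\begin{definition}
Let $B\supseteq A$ be an alphabet with $n+k$ atoms. We denote by $\rho(n,k)$ the least size of a set of programs over $B$ which generates every program over $A$.
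\end{definition}

\begin{theorem}\label{thm:rank}
We have $\rho(n,0)=(1+o(1))\,2^{n(2^n-1)}/n!^2$.
\end{theorem}
\begin{proof}
The \emph{orbit} of $P$ consists of the at most $n!^2$ programs $(\pi P)\pi'$, where $\pi$ and $\pi'$ are permutations. By \eqref{equ:pi}, the orbit of a prime consists of primes. If a prime equals $QR$, then $Q$ or $R$ lies in its orbit. By induction on the number of factors, a generating set therefore meets the orbit of every prime, and the lower bound follows from Theorem \ref{thm:primes}.

Conversely, two permutations generate all permutations. Together with one program $1_A\cup\{a\}$ and one program from each orbit of proper programs, they generate everything, by Example \ref{exa:composite}. A pair $(\pi,\pi')$ other than the identity moves at least $N/2$ rules with non-empty body, so it fixes at most a proportion $2^{-N/4}$ of the proper programs. By Burnside's lemma, the number of orbits is $(1+o(1))2^{n(N-1)}/n!^2$.
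\end{proof}

\section{Auxiliary Atoms}\label{sec:Aux}

Over a larger alphabet a prime may split, and a long product may build it up a few rules at a time. We therefore need an argument which does not depend on the length of the product. In this section, $B\supseteq A$ has $m=n+k$ atoms.

\subsection{An Upper Bound}

The next construction stores rules in copies of the atoms, as in \citet[\S5.4]{Antic24}.

\begin{proposition}\label{prop:upper}
If $k\geq n$, then $\rho(n,k)\leq n+4$. If $k<n$, then $\rho(n,k)\leq 2^{(n-k)(2^n-2^k)}+n+4$.
\end{proposition}
\begin{proof}
Take two permutations generating all permutations of $B$, one program $1_{B-\{b\}}$, and one program $1_B\cup\{b\leftarrow S\}$ with $b\notin S$ for each possible size $|S|\leq n$. These at most $n+4$ programs generate all their renamings. Composing $X$ on the left with $1_{B-\{b\}}$ deletes its rules with head $b$. Composing with $1_B\cup\{b\leftarrow S\}$ adds the rule $b\leftarrow S$, provided that $X_c=\{\{c\}\}$ for all $c\in S$.

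Fix $A_0\subseteq A$ of size $\min(k,n)$ and distinct auxiliary atoms $a'$ for $a\in A_0$. Given $P$, start from $1_B$ and delete rules to obtain $1_A$. Add the rules $a'\leftarrow C$ with $a\in A_0$ and $C\in P_a$. Then compose on the left with
\[
H:=1_{B-(A-A_0)}\cup\{a\leftarrow C\in P\mid a\notin A_0,\ C\not\subseteq A_0\},
\]
and add the rules $a\leftarrow C\in P$ with $a\notin A_0$ and $C\subseteq A_0$. Finally, delete the rules with heads in $A_0$ and exchange the heads $a$ and $a'$. The result is $P$. We have $H=1_B$ if $k\geq n$, and otherwise there are $2^{(n-k)(2^n-2^k)}$ possibilities for $H$.
\end{proof}

The idea behind the lower bound is as follows. Unfold a product from left to right. Until the bodies for a head have been chosen, that head needs an atom of its own. Once they have been chosen, it takes $n$ further atoms to carry them all. With fewer than $2n$ atoms the two stages cannot overlap, so a single factor has to make many choices at once.

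\subsection{Derivations}

We first dispose of the bracketing.

\begin{lemma}\label{lem:left}
Let $P$ be the product of $G_1,\ldots,G_t$ under some bracketing. If every $P_a$ is an antichain, then $P=(\cdots((G_1G_2)G_3)\cdots)G_t$.
\end{lemma}
\begin{proof}
We have $(QR)R'\subseteq Q(RR')$ \citep[cf.][]{Furusawa15}: on the left each body atom of a rule of $QR$ is replaced once, and on the right we may use that same replacement for all its occurrences. Any bracketing can be turned into the left-nested one by steps from $Q(RR')$ to $(QR)R'$. So the left-nested product $P'$ is a subset of $P$. Since $T_{P'}=T_P$, each $C\in P_a$ contains some $C'\in P'_a\subseteq P_a$, and then $C'=C$.
\end{proof}

We describe the left-nested product $P$ of programs $G_1,\ldots,G_t$ over $B$ by a layered graph. Its \emph{nodes} at \emph{level} $i$, for $0\leq i\leq t$, are copies of the atoms in $B$. All nodes at level $t$ are \emph{live}. A node $z$ at level $i<t$ is \emph{live} if $G_{i+1}$ has a rule $z\leftarrow S$ such that all nodes of $S$ at level $i+1$ are live.

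A \emph{selection} $\sigma$ chooses one such rule for each live node at a level $i<t$, and draws edges from the node to the nodes of the chosen body. For a set $S$ of live nodes at one level, let $\sigma(S)$ be the set of atoms at level $t$ reachable from $S$. We call $\sigma(S)$ a \emph{value} of $S$, and we write $\sigma(z)$ for $\sigma(\{z\})$.

Let $a$ be live at level $0$. A \emph{state of $a$} at level $i$ is the set of all nodes at level $i$ reachable from $a$ under some selection. We say that $a$ \emph{uses} the nodes of its states. By \eqref{equ:QR}, $P_a$ is the set of values of the node $a$ at level $0$. Choices at different levels can be combined freely, so for every $i$,
\begin{equation}\label{equ:states}
P_a=\{\sigma(S)\mid S\text{ a state of $a$ at level $i$},\ \sigma\text{ any selection}\}.
\end{equation}

\begin{lemma}\label{lem:exchange}
If $\sigma$ and $\sigma'$ differ at a single node and $\sigma(S)\neq\sigma'(S)$, then some $z\in S$ satisfies
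\[
\sigma(S)-\sigma'(S)\subseteq\sigma(z)\quad\text{and}\quad\sigma'(S)-\sigma(S)\subseteq\sigma'(z).
\]
\end{lemma}
\begin{proof}
The node at which the selections differ must be reachable from some $z\in S$, along a path common to both. An atom which is reachable from $S$ under only one of them is reached through that node.
\end{proof}

\subsection{Clusters}

We now construct the bodies from which our hard programs are drawn. Put
\[
\varepsilon:=n^{-1/8},\qquad s:=n^{3/5},
\]
and let $M$ be an integer with $n^3\leq M\leq 2^{n-4\varepsilon n}$. Take disjoint index sets $J_a$, $a\in A$, of size $n^3$, and let $J$ be their union. A \emph{span} is the family of all unions that can be formed from some $n-1$ or fewer subsets of $A$. There are at most $2^{n^2}$ spans, and each has at most $2^{n-1}$ members.

\begin{lemma}\label{lem:clusters}
There are sets $I_j\subseteq U_j\subseteq A$ and families $\cC_j$ of at most $M$ sets $C$ with $I_j\subseteq C\subseteq U_j$, for $j\in J$, such that:
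\begin{enumerate}[label=\textup{(\alph*)}]
\item $I_j\not\subseteq U_l\cup U_{l'}$ whenever $j\notin\{l,l'\}$;
\item a set with more than $s$ atoms is contained in fewer than $n$ of the $U_j$;
\item distinct members of $\cC:=\bigcup_j\cC_j$ are incomparable and at distance more than $2s$;
\item for every span $\cU$ and every $a\in A$, at least $n^3/8$ indices $j\in J_a$ satisfy $|\cC_j-\cU|\geq M/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
We proceed at random, independently for each $j$. Put each atom independently into $I_j$, $A-U_j$, or $U_j-I_j$ with probabilities $\varepsilon$, $\varepsilon$, and $1-2\varepsilon$. Then draw $M$ sets between $I_j$ and $U_j$ independently and uniformly. Discard a draw if its size differs from $n/2$ by more than $s$, or if another draw for $j$ lies within distance $2s$. The remaining draws form $\cC_j$.

For $j\notin\{l,l'\}$, the size of $I_j-(U_l\cup U_{l'})$ is binomial with mean at least $\varepsilon^3n=n^{5/8}$. By Hoeffding's inequality, it exceeds $2s$ for all of the at most $n^{12}$ triples with probability $1-o(1)$. This gives (a), and it gives the distance in (c) for members of different $\cC_j$. The sizes of any two members of $\cC$ differ by at most $2s$, so incomparability follows. Property (b) fails with probability at most $2^n\,n^{4n}\,e^{-\varepsilon sn}=o(1)$.

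For (d), observe that a single draw is, unconditionally, a uniform subset of $A$. So its size is acceptable with probability $1-o(1)$. Moreover, $|U_j-I_j|\geq n-3\varepsilon n$ with probability $1-o(1)$, and in that case another draw lies within distance $2s$ with probability at most $M(n+1)^{2s}2^{-n+3\varepsilon n}=o(1)$. For a fixed span $\cU$, the expected number of draws which are discarded or lie in $\cU$ is thus at most $(1/2+o(1))M$. By Markov's inequality, $|\cC_j-\cU|\geq M/4$ has probability at least $1/4$. These events are independent for different $j$, so (d) fails with probability at most $n2^{n^2}e^{-n^3/32}=o(1)$.
\end{proof}

We fix such families and call them \emph{clusters}. A set \emph{points to} $j$ if it is contained in $U_j$ and in no other $U_l$. By (a), every member of $\cC_j$ points to $j$, so the clusters are disjoint.

\subsection{The Threshold}

Call a program $P$ over $A$ \emph{thick} if, for every $a\in A$, we have $P_a\subseteq\bigcup_{j\in J_a}\cC_j$ and, for every span $\cU$, at least $n^3/8$ indices $j\in J_a$ satisfy
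\begin{equation}\label{equ:thick}
|(P_a\cap\cC_j)-\cU|\geq M/16.
\end{equation}
A \emph{fragment} of a program $G$ over $B$ is a family of the form
\begin{equation}\label{equ:fragment}
\{C\in\cC\mid D\subseteq C\text{ and }|C-D|\leq s\text{ for some }z\in Z,\ D\in(GV)_z\},
\end{equation}
where $Z\subseteq B$ and $V$ is a minimalist program over $B$. For $m<2n$, a program has at most $2^m(2^m+1)^m\leq 2^{4n^2}$ fragments. The following lemma is the core of the lower bound.

\begin{lemma}\label{lem:fragment}
Let $m<2n$, and let a thick program $P$ be a product of programs over $B$. Then some factor has a fragment with at least $M/16$ members which is contained in some $P_a$.
\end{lemma}
\begin{proof}
By (c) and Lemma \ref{lem:left}, we may assume that $P$ is the left-nested product of its factors $G_1,\ldots,G_t$.

\smallskip
\emph{Step 1: the critical level.} Call a live node an \emph{owner} if one of its values points to some index. Suppose that $\sigma(z)$ points to $j$ and that $z$ lies in a state $S$ of $a$. By \eqref{equ:states}, $\sigma(S)$ is a member of $P_a$ containing $\sigma(z)$, so it lies in $\cC_j$, and $j\in J_a$. Hence an owner is used by at most one head.

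At level $0$, every head $a\in A$ uses an owner, namely itself. This fails at level $t$. Indeed, the nodes used there are atoms of $A$, so each head would use exactly one atom and have at most two bodies. We can therefore fix a level $i<t$ at which every head in $A$ uses an owner, and a head $a$ which uses no owner at level $i+1$. From now on, all states are states of this head $a$.

Fix a selection $\sigma_0$. Level $i$ has at least $n$ owners and thus at most $m-n\leq n-1$ other nodes. Let $\cU$ be the span formed from the sets $\sigma_0(z)$, where $z$ ranges over the non-owners at level $i$ used by $a$. Put
\[
V:=\{z\leftarrow\sigma_0(z)\mid z\text{ live at level }i+1\}\quad\text{and}\quad R:=G_{i+1}V.
\]
Call a selection \emph{standard} if it agrees with $\sigma_0$ outside level $i$. For a live node $z$ at level $i$, the family $R_z$ consists of the values of $z$ under standard selections. In particular, $R[S]\subseteq P_a$ for every state $S$ at level $i$.

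\smallskip
\emph{Step 2: leaving a cluster requires an owner.} Let $S$ be a state with $\sigma(S)\in\cC_j$ and $\sigma'(S)\notin\cC_j$. Change $\sigma$ into $\sigma'$ one node at a time, and let $\tau$ be the selection just before the value of $S$ first moves to another cluster $\cC_l$. By Lemma \ref{lem:exchange}, some $z\in S$ satisfies
\[
I_j\subseteq\tau(S)\subseteq U_l\cup\tau(z).
\]
As $\tau(z)\subseteq U_j$, property (a) shows that $\tau(z)$ points to $j$. If $\sigma$ and $\sigma'$ are standard, then so is $\tau$.

Call a state \emph{confined} if all its values lie in one cluster. We have just shown that a state without owners is confined. This applies to all states at level $i+1$.

\smallskip
\emph{Step 3: a good cluster.} For a live node $z$, let $U(z)$ be the union of all its values. Call $z$ \emph{special} if $U(z)$ is contained in fewer than $n$ of the $U_j$. Owners are special, and by (b) every live node which is not special has $|U(z)|\leq s$. Call a node $z$ at level $i$ \emph{rich} if the members of $R_z$ point to at least $n$ different indices. Exclude an index $j$ if
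\begin{itemize}
\item $U(z)\subseteq U_j$ for some special node $z$ at level $i$ or $i+1$; or
\item a member of $R_z$ points to $j$, for some node $z$ at level $i$ which is not rich.
\end{itemize}
At most $3mn<n^3/8$ indices are excluded. So we can fix an index $j\in J_a$ which is not excluded and satisfies \eqref{equ:thick}.

We claim that a state $S$ at level $i$ or $i+1$ which is confined to $\cC_j$ contains no owner and has only one value. Every $z\in S$ has $U(z)\subseteq U_j$ and is therefore not special, which gives the first part. By Lemma \ref{lem:exchange}, changing a selection at one node then changes the value of $S$ in at most $s$ atoms. By (c), it does not change the value at all.

\smallskip
\emph{Step 4: the fragment.} Let $Z$ be the set of rich nodes used by $a$, and let $\cF$ be the fragment \eqref{equ:fragment} of $G_{i+1}$ given by $Z$ and $V$. We first show that
\begin{equation}\label{equ:small}
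|E|\leq s\quad\text{whenever $S$ is a state at level $i$, $z\in S\cap Z$, and $E\in R[S-\{z\}]$.}
\end{equation}
If $D\in R_z$ points to $l$, then $E\cup D\in P_a$ lies in $\cC_l$, so that $E\subseteq U_l$. This holds for at least $n$ indices $l$, and (b) yields \eqref{equ:small}.

To see that $\cF\subseteq P_a$, let $C\in\cF$, with $z$ and $D$ as in \eqref{equ:fragment}. Take a state $S$ at level $i$ containing $z$, and any $E\in R[S-\{z\}]$. By \eqref{equ:small}, the set $E\cup D\in P_a$ is within distance $2s$ of $C$. By (c), it equals $C$.

It remains to show that $\cF$ contains every $C\in(P_a\cap\cC_j)-\cU$. Write $C=\sigma(S)$ for a state $S$ at level $i$. The rules chosen by $\sigma$ lead from $S$ to a state at level $i+1$, which is confined to $\cC_j$ and so has $C$ as its only value. We may therefore take $\sigma$ to be standard.

The state $S$ is not confined, since otherwise Step 3 would give $C=\sigma_0(S)\in\cU$. Thus $\sigma'(S)\notin\cC_j$ for some $\sigma'$. As all states at level $i+1$ are confined, we may take $\sigma'$ to be standard as well. By Step 2, there is $z\in S$ such that a member of $R_z$ points to $j$. Since $j$ is not excluded, $z$ is rich. Now $C=\sigma(S-\{z\})\cup\sigma(z)$ with $\sigma(z)\in R_z$, and \eqref{equ:small} gives $C\in\cF$.
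\end{proof}

A counting argument now yields our second main result.

\begin{theorem}\label{thm:threshold}
Let $n$ be sufficiently large, let $k<n$, and let $M$ be an integer with $n^3\leq M\leq 2^{n-4n^{7/8}}$. Any set of programs over $n+k$ atoms which generates all programs over $A$ with at most $n^4M$ rules has more than $2^{M/17}$ members. In particular,
\[
\rho(n,k)\geq 2^{2^{n-5n^{7/8}}}\quad\text{for }k<n,\qquad\text{whereas}\qquad\rho(n,k)\leq n+4\quad\text{for }k\geq n.
\]
\end{theorem}
\begin{proof}
Let $|\cG|\leq 2^{M/17}$. Form $P$ by including each rule $a\leftarrow C$ with $j\in J_a$ and $C\in\cC_j$ independently with probability $1/2$. Then $P$ has at most $n^4M$ rules. By (d) and Hoeffding's inequality, it fails to be thick with probability at most $n^42^{n^2}e^{-M/32}=o(1)$. The probability that some $P_a$ contains a fragment of a member of $\cG$ with at least $M/16$ members is at most
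\[
n\,|\cG|\,2^{4n^2}\,2^{-M/16}=o(1).
\]
So there is a thick program for which this does not happen, and by Lemma \ref{lem:fragment} it is not generated by $\cG$. The bounds on $\rho$ follow by taking $M$ maximal and from Proposition \ref{prop:upper}.
\end{proof}

\begin{corollary}
For $n$, $k$, and $M$ as in Theorem \ref{thm:threshold}, there is a program over $A$ with at most $n^4M$ rules such that each of its decompositions with $k$ auxiliary atoms has a factor with more than $M/(51n)$ rules.
\end{corollary}
\begin{proof}
At most $(m2^m+1)^{r}\leq 2^{3nr}$ programs over $B$ have at most $r$ rules.
\end{proof}

\section{Subsumption Equivalence}\label{sec:ss}

The preceding proofs use the fact that a product may not contain unwanted rules, not even redundant ones. In this section we drop that requirement. Let $\rho_{ss}(n,k)$ be the least size of a set $\cG$ of programs over $n+k$ atoms such that every program over $A$ is subsumption equivalent to a program generated by $\cG$. Thus $\rho_{ss}(n,0)$ is the least number of generators of the monoid of monotone maps $2^A\to2^A$.

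For a prime $q$, put
\[
X:=\mathbb F_q^2,\qquad d:=\lceil q^{3/2}\log q\rceil,\qquad w:=\tfrac14q^2\log^2q.
\]
Enumerate the $q^2$ non-vertical lines of $X$ as $\ell_a$, $a\in X$. A \emph{flag} is a pair $(x,a)$ with $x\in\ell_a$. We call $x$ its \emph{point} and $a$ its \emph{head}.

\begin{lemma}\label{lem:flags}
For large $q$, the flags can be divided into \emph{fixed} and \emph{free} ones such that between any $d$ points and any $d$ heads there are at least $w$ flags of each kind.
\end{lemma}
\begin{proof}
Each point lies on $q$ of the lines. Two distinct points lie on exactly one of them if their first coordinates differ, and on none otherwise. So the incidence matrix times its transpose has the simple eigenvalue $q^2$, and its other eigenvalues are $q$ and $0$. Splitting indicator vectors into their constant and orthogonal parts, we find at least $d^2/q-d\sqrt q\geq 3w$ flags between any $d$ points and $d$ heads \citep[cf.][]{Vinh11}. By Hoeffding's inequality, a random division fails for a given pair of such sets with probability $e^{-\Omega(w)}$, and there are at most $4^{q^2}$ pairs.
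\end{proof}

\begin{theorem}\label{thm:ss}
Let $q$ be a prime exceeding a suitable absolute constant, and suppose that $k+2d\leq q^2\leq n$. Then
\[
\log\rho_{ss}(n,k)\geq\binom{n-q^2}{\lfloor(n-q^2)/2\rfloor}-2n\log(2n).
\]
\end{theorem}
\begin{proof}
Regard $X$ as a subset of $A$ and put $Y:=A-X$. A \emph{context} is a subset of $Y$ of size $\lfloor|Y|/2\rfloor$. Let $\mu$ be the number of contexts. For each map $\varphi$ assigning a set of free flags to every context, define
\[
P_\varphi:=1_Y\cup\{a\leftarrow x\mid (x,a)\text{ fixed}\}\cup\{a\leftarrow(\{x\}\cup y)\mid y\text{ a context},\ (x,a)\in\varphi(y)\}.
\]
For each $\varphi$, choose $G_1,\ldots,G_t\in\cG$ whose product is subsumption equivalent to $P_\varphi$. We now view the node $z$ at level $i$ as the monotone Boolean function $g$ on $2^A$ with
\[
g(I)=1\quad\Leftrightarrow\quad z\in(T_{G_{i+1}}\circ\cdots\circ T_{G_t})(I).
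\]
A node $g$ \emph{separates} $(I,I')$ if $g(I)=1$ and $g(I')=0$. By monotonicity of the operators, a pair separated at level $0$ is separated at every level.

For $v\in Y$, a node separating $(\{v\},A-\{v\})$ is the function which tests whether $v\in I$. At each level we set aside one such node for each $v$, and we call the other $q^2+k\leq 2q^2$ nodes \emph{working}. A pair $(I,I')$ with $I\cap Y\subseteq I'$ can only be separated by working nodes.

\smallskip
\emph{Step 1: rows and columns.} For a working node $g$ and a context $y$, define
\begin{align*}
X_g&:=\{x\in X\mid g(\{x\})=1\},& H_g&:=\{a\in X\mid g(A-\ell_a)=0\},\\
X_g(y)&:=\{x\in X\mid g(\{x\}\cup y)=1\},& H_g(y)&:=\{a\in X\mid g((X-\ell_a)\cup y)=0\}.
\end{align*}
By monotonicity, $X_g\subseteq X_g(y)$ and $H_g\subseteq H_g(y)$, and $X_g(y)\times H_g(y)$ consists of flags. Two lines share at most one point, so $X_g(y)$ and $H_g(y)$ cannot both have two or more elements.

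Call $g$ a \emph{row} for $a$ if $H_g=\{a\}$ and $|X_g|\geq2$, and a \emph{column} for $x$ if $X_g=\{x\}$ and $|H_g|\geq 2$. Define \emph{$y$-rows} and \emph{$y$-columns} in the same way from $X_g(y)$ and $H_g(y)$. For every $y$, each row is a $y$-row and each column is a $y$-column.

Every level has more than $q^2-d$ rows or more than $q^2-d$ columns. Otherwise, there would be $d$ heads without a row and $d$ points without a column. For each fixed flag $(x,a)$ between them, some working node $g$ separates $(\{x\},A-\ell_a)$, and then $X_g=\{x\}$ and $H_g=\{a\}$. This would require $w>2q^2$ working nodes.

By Lemma \ref{lem:flags}, fewer than $d$ heads have at most one fixed flag. So level $0$ has more than $q^2-d$ rows, whereas level $t$ has none. Hence we can fix $i$ such that level $i$ has more than $q^2-d$ rows and level $i+1$ has more than $q^2-d$ columns.

Call a free flag $(x,a)$ \emph{exposed in $y$} if level $i$ has no $y$-column for $x$ and level $i+1$ has no $y$-row for $a$. Level $i$ has at most $k+d$ $y$-columns, and level $i+1$ has at most $k+d$ $y$-rows. Since $k+d\leq q^2-d$, at least $w$ flags are exposed in each context.

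\smallskip
\emph{Step 2: labels.} Put
\[
W_a(y):=y\cup\{x\in X\mid (x,a)\text{ is neither a fixed flag nor in }\varphi(y)\}.
\]
This set contains $(X-\ell_a)\cup y$, and $a\notin T_{P_\varphi}(W_a(y))$ because the contexts form an antichain.

Fix a linear order on $X$. The \emph{label} of $\varphi$ records the factor $G_{i+1}$ and the atom set aside for each $v\in Y$ at the levels $i$ and $i+1$. In addition, for each context $y$ and each working node $g$ at these two levels, it records
\begin{itemize}
\item the first two elements of $X_g(y)$ and of $H_g(y)$, or all elements if there are fewer;
\item the bit $g(W_a(y))$, in case $H_g(y)=\{a\}$.
\end{itemize}
The number $i$ itself is not recorded. There are at most $|\cG|\,(2n)^{2n}\,2^{O(\mu q^2\log q)}$ labels, and the label determines the exposed flags.

\smallskip
\emph{Step 3: the label determines $\varphi$ on the exposed flags.} Suppose that $\varphi$ and $\varphi'$ have the same label and that $(x,a)\in\varphi(y)-\varphi'(y)$ is exposed in $y$. We mark the corresponding objects for $\varphi'$ by a prime.

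Some working node $g$ at level $i$ separates $(\{x\}\cup y,W_a(y))$. Then $x\in X_g(y)$ and $a\in H_g(y)$. As $g$ is not a $y$-column for $x$, we have $H_g(y)=\{a\}$, and equality of the labels gives $g'(W'_a(y))=0$.

The nodes $g$ and $g'$ are computed from the next level by the same monotone operator $T_{G_{i+1}}$. So there is an atom whose nodes $e$ and $e'$ at that level satisfy
\[
e(\{x\}\cup y)=1\quad\text{and}\quad e'(W'_a(y))=0.
\]
These are working nodes, since both arguments meet $Y$ in $y$. As $\{x\}\cup y\subseteq W'_a(y)$, we have $x\in X_e(y)-X_{e'}(y)$. The sets $X_e(y)$ and $X_{e'}(y)$ thus differ although their records agree, so both have at least two elements. Moreover, $a\in H_{e'}(y)$. Hence $e'$ is a $y$-row for $a$, which contradicts the assumption that $(x,a)$ is exposed.

\smallskip
Each label therefore belongs to at most a proportion $2^{-w\mu}$ of all maps $\varphi$. We conclude that
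\[
|\cG|\,(2n)^{2n}\geq 2^{(w-O(q^2\log q))\mu}\geq 2^\mu.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:ss}
For fixed $\gamma<1$ and $k\leq\gamma n$, we have $\rho_{ss}(n,k)\geq 2^{2^{n-k-o(n)}}$. For fixed $k$, we have $\rho_{ss}(n,k)\geq 2^{\Omega(2^n/\sqrt n)}$.
\end{corollary}
\begin{proof}
Take the least prime $q$ above the constant of Theorem \ref{thm:ss} with $q^2-2d\geq k$. By the prime number theorem, $q^2=k+o(n)$. For fixed $k$, the prime $q$ is constant.
\end{proof}

\section{Related Work}\label{sec:RW}

The work closest to ours is that of \citet{Antic24}, described in the introduction. Its sequel \citep{Antic23} studies Green's relations on programs. More recently, \citet{Antic26a} decomposed minimalist programs into Krom programs with respect to body-union, the operation on programs corresponding to our $\sqcup$. \citet{Antic26b} showed that three programs generate all Krom programs over a finite alphabet if union is allowed besides composition. Both results use a second operation. We know of no earlier count of prime programs and of no earlier doubly exponential lower bound on the number of generators under composition alone. \citet{Dong90} study decompositions and primes of datalog program mappings, where the objects being composed are the queries that programs compute.

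A program can be read as a multirelation, and \eqref{equ:QR} is then the composition of \citet{Peleg87}. The inclusion used in Lemma \ref{lem:left} is known in that setting \citep{Furusawa15}.

Our definition of a prime is the usual one for Boolean matrices \citep{deCaen80}, which correspond to proper Krom programs. By a theorem of Devadze, proved by \citet{Konieczny11}, smallest generating sets of Boolean matrices consist of four matrices and representatives of the primes; \citet{Hivert20} compute their sizes for $n\leq 8$. The passage from primes to generators in Theorem \ref{thm:rank} follows this pattern. Theorem \ref{thm:primes} is in the spirit of the results that almost no set of natural numbers is a non-trivial sumset \citep{Wirsing53} and that almost all Boolean polynomials with non-zero constant term are irreducible \citep{Shitov14}. Unlike addition, union is not cancellative, and Lemma \ref{lem:grid} is needed to control the resulting collisions.

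Property (a) of the clusters is a cover-free condition, and sets pointing to an index play the role of the ``own subsets'' of that theory \citep{Kautz64,Erdos82}. The use of point-line incidences for monotone lower bounds goes back to \citet{Nechiporuk69}.

Finally, \S\ref{sec:ss} is related to computation without additional memory. Every self-map of $\{0,1\}^n$ is a composition of maps changing one coordinate \citep{Burckel14,Gadouleau15}, and the monoid of all self-maps of a finite set has three generators. \citet{Chen18} show that some monotone parallel systems have no monotone sequentialization. Corollary \ref{cor:ss} allows arbitrary monotone steps, unlimited repetition, and $\gamma n$ additional coordinates.

\section{Future Work}

Theorem \ref{thm:threshold} determines $\log\log\rho(n,k)$ asymptotically for every $k<n$, but we have determined $\log\rho(n,k)$ asymptotically only for $k=0$. Proposition \ref{prop:upper} suggests the general answer.

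\begin{problem}
Is $\log\rho(n,k)=(1+o(1))(n-k)(2^n-2^k)$ for all $k<n$?
\end{problem}

Modulo subsumption equivalence, our lower bound gets weaker as $k$ grows, and it does not locate the exact point at which polynomially many generators begin to suffice. We also do not know whether $\log\log\rho_{ss}(n,k)=(1-o(1))n$ when $k$ is a fixed positive fraction of $n$ smaller than one.

\section{Conclusion}

We have shown that primes are the typical proper programs (Theorem \ref{thm:primes}), so that a generating set over the given alphabet must contain almost every proper program up to permutations (Theorem \ref{thm:rank}). Doubly exponentially many generators remain necessary with any number of auxiliary atoms below $n$, and linearly many suffice from $n$ on (Theorem \ref{thm:threshold}). For large alphabets, a full copy of the alphabet is therefore exactly what is needed to decompose all programs into a small stock of building blocks.

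\end{document}
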